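# Sobolev Descent Through a Generator: An Exact Regularization Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Sobolev descent moves particles along the gradient of an optimal gradient-penalized critic, and was proposed as a proxy for GAN training. We determine when its convergence guarantee survives once the particles are replaced by a generator. We consider generators that are linear in their parameters, with a scalar tangent kernel operator $K$, and critics with finitely many uniformly nondegenerate $\sqrt L$-Lipschitz features. An explicit constant $\Lambda(K)$ decides the question. If the Tikhonov parameter satisfies $\lambda>L\Lambda(K)$, the MMD tends to zero exponentially for all such features, targets and initializations, in every dimension. If $\lambda<L\Lambda(K)$ and $K$ satisfies a mild boundedness and positivity condition, we construct three features in a suitable dimension for which training has a periodic orbit, although Sobolev descent with the same features always converges. For invertible $K$ on a finite latent space and $\lambda>0$, the orbit can be made attracting. The constant vanishes only for multiples of the identity. It is infinite for every nonzero bounded kernel function on a non-atomic latent space.

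## 1 Introduction

We ask how far the analysis of Sobolev descent can be carried over to GANs. Sobolev descent, due to Mroueh, Sercu and Raj [1], gives each particle the velocity $\nabla u$. Here $u$ is the regularized Sobolev critic between the target and the current law of the particles. The maximum mean discrepancy (MMD) never increases along this flow, whatever the regularization $\lambda$.

A generator $G$ trained against the same critic evolves by
$$\partial_tG_t=K\,[\nabla u_t\circ G_t],\tag{1}$$
where $K$ is the integral operator of its tangent kernel. Sobolev descent is the case $K=I$. Section 3.3 of [1] asserts that the convergence analysis applies when the tangent kernel is a Dirac delta. It leaves as future work the extension to generators whose Jacobian is Lipschitz in the latent variable.

We show that the possibility of such an extension is governed by one number:
$$\Lambda(K)=\sup_{e,\ |Y|\le1}\ \frac{-\langle Y,e\rangle\,\langle Y,Ke\rangle}{\langle e,Ke\rangle}.\tag{2}$$
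The supremum runs over vector-valued functions $e,Y$ of the latent variable. For uniformly nondegenerate $\sqrt L$-Lipschitz features, training converges exponentially when $\lambda>L\Lambda(K)$ (Theorem 1). When $\lambda<L\Lambda(K)$, under Assumption (G) below, some such features make it cycle forever (Theorem 2). On a finite latent space, with $K$ invertible and $\lambda>0$, the cycle can be made to attract an open set of initializations (Theorem 3). The threshold is exact for each generator separately.

Evaluating $\Lambda$ (Proposition 1) answers the question of [1] in the negative. For a Lipschitz tangent kernel satisfying (G) on a compact non-atomic latent space, no value of $\lambda$ gives a guarantee for all such features. Even the delta kernel has a positive threshold unless the latent density is uniform.

The lower bounds are worst-case statements: we construct the dimension, the features, the target and the initial generator. All proofs are in the appendices.

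## 2 Sobolev Descent Through a Generator

**Critic.** We use the notation of [1]. A feature map $\Phi:\mathbb R^d\to\mathbb R^m$ has Jacobian $J\Phi(x)\in\mathbb R^{d\times m}$. Set
$$\boldsymbol\mu(\nu)=\mathbb E_\nu\Phi,\qquad D(\nu)=\mathbb E_\nu[J\Phi^\top J\Phi],\qquad \boldsymbol\delta=\boldsymbol\mu(\nu_p)-\boldsymbol\mu(\nu_q).$$
The target $\nu_p$ has a finite first moment, and $\mathrm{MMD}(\nu_p,\nu_q)=|\boldsymbol\delta|$. For $\lambda\ge0$ the critic is $u=\boldsymbol u\cdot\Phi$, where $(D(\nu_q)+\lambda I)\boldsymbol u=\boldsymbol\delta$. Normalizing $u$, as Sobolev GAN [2] does, only reparametrizes time.

**Definition 1 (Regular features).** A $C^2$ map $\Phi$ with bounded second derivatives is *$L$-regular* if, for some $c>0$,
$$cI\preceq J\Phi(x)^\top J\Phi(x)\preceq LI\qquad\text{for all }x.$$

Regular features are a best case for Sobolev descent. They give $D(\nu)\succeq cI$ for every $\nu$, so Assumption (A) of [1] holds for every target. Sobolev descent satisfies $\dot{\boldsymbol\delta}=-D(D+\lambda I)^{-1}\boldsymbol\delta$, so its MMD decays at least like $e^{-ct/(c+\lambda)}$ from every source. These features grow linearly. This is allowed in [4], and it takes the place of the boundedness and boundary conditions of [1].

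**Generator.** Let $(\mathcal Z,\pi)$ be the latent probability space. From now on $\mathbb E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\pi$. For a generator $G_\theta(z)=G_0(z)+\theta\varphi(z)$, gradient training gives (1) with
$$Kf(z)=\int\Gamma(z,z')f(z')\,\pi(dz'),\qquad \Gamma(z,z')=\varphi(z)\cdot\varphi(z').$$
More generally, $K$ may be any nonzero bounded positive semidefinite operator on $L^2(\pi)$, acting on each coordinate.

In (1), $u_t$ is the exact critic for $\nu_{q_t}=(G_t)_\#\pi$. With $J=J\Phi(G)$ and $N=\nabla u\circ G$, the critic equation reads
$$N=J\boldsymbol u,\qquad \mathbb E[J^\top N]+\lambda\boldsymbol u=\boldsymbol\delta.\tag{3}$$
For regular features, the right side of (1) is locally Lipschitz on $L^2(\pi;\mathbb R^d)$ and has linear growth. Solutions are therefore unique and global.

The lower bounds use the following condition.

**Assumption (G):** *$K$ maps bounded functions to bounded functions, and $Ke_0\ge1$ for some bounded $e_0$.*

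It holds for positive continuous kernels on a compact space, for invertible $K$ on a finite space, and for multiplication by a function bounded above and away from zero. It also holds whenever $\varphi$ is bounded and the generator has a bias parameter, since the constant $1$ is then a uniform limit of functions $Ke$ with $e$ bounded.

**Definition 2 (Threshold constant).** $\Lambda(K)\in[0,\infty]$ is the supremum in (2) over all $n\ge1$ and $e,Y\in L^2(\pi;\mathbb R^n)$ with $|Y|\le1$ pointwise and $\langle e,Ke\rangle>0$.

## 3 The Regularization Threshold

### 3.1 Convergence Above the Threshold

**Theorem 1 (Enough regularization gives convergence).** Let $\Lambda=\Lambda(K)<\infty$ and let $\Phi$ be $L$-regular. Every solution of (1) satisfies
$$\frac12\frac d{dt}\mathrm{MMD}^2(\nu_p,\nu_{q_t})\le-(\lambda-L\Lambda)\langle N,KN\rangle.\tag{4}$$
If $\lambda>L\Lambda$, then $\mathrm{MMD}(\nu_p,\nu_{q_t})\le e^{-rt}\,\mathrm{MMD}(\nu_p,\nu_{q_0})$ with
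$$r=\frac{(\lambda-L\Lambda)\,k_0\,c^2}{L(L+\lambda)^2(2+16\Lambda)^2},\qquad k_0=\sup_{h:\mathcal Z\to[-1,1]}\langle h,Kh\rangle>0.$$

### 3.2 Cycles Below the Threshold

**Theorem 2 (Less regularization allows periodic orbits).** Let $K$ satisfy (G) and let $0\le\lambda<L\Lambda(K)$. There are a dimension $d$, an $L$-regular map $\Phi:\mathbb R^d\to\mathbb R^3$, a point-mass target and a bounded $G_0$ with the following property. The solution of (1) is periodic and nonconstant, and its MMD is a positive constant.

**Theorem 3 (Attracting cycles).** Let $\mathcal Z$ be finite, let $K$ be invertible, and let $0<\lambda<L\Lambda(K)$. There are a dimension $d$, an $L$-regular map $\Phi:\mathbb R^d\to\mathbb R^3$ and a point-mass target for which (1) has a hyperbolic attracting periodic orbit. The MMD is bounded away from zero on this orbit.

Theorem 3 describes an overparametrized generator trained on a fixed latent sample.

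**Remark 1.** 1) Spurious equilibria play no role. If $K$ is injective, then $KN=0$ forces $\boldsymbol u=0$ and hence $\boldsymbol\delta=0$. 2) The gradient penalty is the cause of the cycles. With the plain MMD witness $\boldsymbol u=\boldsymbol\delta$, one has $\frac12\frac d{dt}|\boldsymbol\delta|^2=-\langle N,KN\rangle\le0$ for every $K$.

### 3.3 Sobolev Descent as a Proxy for GANs

**Proposition 1 (Values of the threshold).**

(a) $\Lambda(K)=0$ if and only if $K$ is a multiple of the identity.

(b) If $K$ has a bounded inverse and condition number $\kappa$, then
$$\Lambda(K)=\frac12\sup_{|Y|\le1}\Big(\sqrt{\langle Y,KY\rangle\langle Y,K^{-1}Y\rangle}-\|Y\|^2\Big)\le\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa}.$$
If $\pi$ is uniform on $M\ge2$ points, then $\Lambda(K)$ is at least $2/M$ times this upper bound.

(c) If $K$ is multiplication by a function $k$ bounded above and away from zero, then $\Lambda(K)=\frac12\big(\sqrt{\mathbb E[k]\,\mathbb E[1/k]}-1\big)$.

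(d) If $\pi$ is non-atomic and $K$ is compact, for instance if $\Gamma$ is bounded, then $\Lambda(K)=\infty$.

**Case 1: the delta kernel.** Under the hypothesis of [1, Section 3.3], $K$ is multiplication by the latent density $p_z$. Suppose that $p_z$ is bounded above and away from zero on a domain of volume $|\mathcal Z|$. By (c), the threshold is
$$\lambda^\star=\frac L2\Big(\sqrt{|\mathcal Z|\textstyle\int p_z^2}-1\Big).$$
It is zero only for the uniform density. The factor $p_z(z)$ in the velocity is therefore not a harmless rescaling.

**Case 2: Lipschitz Jacobians.** Let $\Gamma$ be Lipschitz on a compact metric space with non-atomic $\pi$, and assume (G). By (d), Theorem 2 applies for every $\lambda\ge0$ and every $L>0$. The proof gives $d=19$ and a Lipschitz initial generator.

**Cost of the guarantee.** If $\lambda\ge L\Lambda$ and $\lambda>0$, then
$$|\lambda\boldsymbol u-\boldsymbol\delta|\le\frac{L}{L+\lambda}|\boldsymbol\delta|\le\frac{|\boldsymbol\delta|}{1+\Lambda}.$$
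When $\Lambda$ is large, the guarantee thus survives only where the critic is, up to scale, almost the plain MMD witness.

## 4 Relation to Previous Work

For $K=I$, the strongest guarantee we know is that of Tian, Sriperumbudur, Gretton and Chen [4]. They prove exponential decay of the MMD up to a residual, which is controlled under a source condition. They also point out that Sobolev descent is not the Wasserstein gradient flow of the Sobolev discrepancy. The flow without a gradient penalty is studied in [5].

The closest work with a generator is by Mroueh and Nguyen [3]. They penalize the gradient in parameter space instead of input space. This makes the MMD monotone and gives convergence under conditions along the trajectory. Our results show exactly when the original penalty has a comparable guarantee.

Tangent-kernel models of GAN training appear in [6, 7]. The experiments of [7] exhibit a critical regularization for a different regularizer. Local stability of gradient-penalized GANs near the solution is proved in [8, 9]. The Dirac-GAN cycles of [8] come from a critic that lags behind the generator, whereas our critic is optimal at all times.

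The upper bound in Proposition 1(b) follows from Kantorovich's inequality [10]. With $\beta=1+L/\lambda$, it yields the sufficient condition $(\sqrt\kappa-1)(\sqrt\beta-1)<2$. This is Strang's condition [11] for positivity of a symmetrized product of positive matrices. Rotating states produced by non-reciprocal couplings are familiar in physics [12], and Appendix B uses that idea. What is new here is the exact constant for each generator, and the proof that convergence itself fails below it, even for regular features.

## 5 Conclusion

For regular features and the generators considered here, the guarantee of Sobolev descent transfers to GAN training when $\lambda>L\Lambda(K)$ and fails when $\lambda<L\Lambda(K)$. At equality we prove only that the MMD does not increase. We do not claim that the orbits of Theorem 2 are attracting. The threshold for a fixed critic kernel, such as the Gaussian, remains open.

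## References

1. Y. Mroueh, T. Sercu, A. Raj. Sobolev descent. AISTATS 2019. arXiv:1805.12062.
2. Y. Mroueh, C.-L. Li, T. Sercu, A. Raj, Y. Cheng. Sobolev GAN. ICLR 2018.
3. Y. Mroueh, T. Nguyen. On the convergence of gradient descent in GANs: MMD GAN as a gradient flow. arXiv:2011.02402.
4. C. Tian, B. K. Sriperumbudur, A. Gretton, Z. Chen. Sobolev regularized MMD gradient flow. arXiv:2605.11884.
5. M. Arbel, A. Korba, A. Salim, A. Gretton. Maximum mean discrepancy gradient flow. NeurIPS 2019.
6. J.-Y. Franceschi, E. de Bézenac, I. Ayed, M. Chen, S. Lamprier, P. Gallinari. A neural tangent kernel perspective of GANs. arXiv:2106.05566.
7. S. Durr, Y. Mroueh, Y. Tu, S. Wang. Effective dynamics of generative adversarial networks. arXiv:2212.04580.
8. L. Mescheder, A. Geiger, S. Nowozin. Which training methods for GANs do actually converge? ICML 2018.
9. V. Nagarajan, J. Z. Kolter. Gradient descent GAN optimization is locally stable. NeurIPS 2017.
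10. W. Greub, W. Rheinboldt. On a generalization of an inequality of L. V. Kantorovich. Proc. Amer. Math. Soc. 10, 1959.
11. W. G. Strang. Eigenvalues of Jordan products. Amer. Math. Monthly 69, 1962.
12. M. Fruchart, R. Hanai, P. B. Littlewood, V. Vitelli. Non-reciprocal phase transitions. Nature 592, 2021.
13. M. W. Hirsch, S. Smale. *Differential Equations, Dynamical Systems, and Linear Algebra*. Academic Press, 1974.

# Supplementary Material

## A Convergence and Values of the Threshold

**Lemma 1 (A finite threshold gives coercivity).** If $\Lambda=\Lambda(K)<\infty$ and $|Y|\le1$, then
$$\langle Y,KY\rangle\ge \frac{k_0\|Y\|^4}{(2+16\Lambda)^2}.$$

*Proof.* Assume $Y\ne0$. Fix a scalar function $h$ with $|h|\le1$ and $k=\langle h,Kh\rangle>0$. Put $b=\|Y\|^2/(2+16\Lambda)$, so that $b\le\|Y\|^2/2\le1/2$.

Suppose $\langle Y,KY\rangle<kb^2$. Take $\hat Y=(Y,h)/\sqrt2$ and $e=(Y,-bh)$. Then
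$$\langle\hat Y,e\rangle\ge\frac{\|Y\|^2}{2\sqrt2},\qquad-\langle\hat Y,Ke\rangle\ge\frac{kb}{2\sqrt2},\qquad0<\langle e,Ke\rangle\le2kb^2.$$
The quotient in (2) is at least $\|Y\|^2/(16b)>\Lambda$, a contradiction. Taking the supremum over $h$ finishes the proof. ∎

**Proof of Theorem 1.** Let $P=\mathbb E[J^\top N]$ and $Q=\mathbb E[J^\top KN]$. By (1), $\dot{\boldsymbol\delta}=-Q$. By (3),
$$\tfrac12\tfrac d{dt}|\boldsymbol\delta|^2=-(P+\lambda\boldsymbol u)\cdot Q=-P\cdot Q-\lambda\langle N,KN\rangle.$$
If $P=0$ or $KN=0$, then (4) is immediate. Otherwise $Y=JP/(\sqrt L\,|P|)$ satisfies $|Y|\le1$ and
$$\langle Y,N\rangle\langle Y,KN\rangle=P\cdot Q/L.$$
Hence $-P\cdot Q\le L\Lambda\langle N,KN\rangle$, which proves (4).

For the rate, apply Lemma 1 to $Y=N/(\sqrt L\,|\boldsymbol u|)$, which has $\|Y\|^2\ge c/L$. This gives
$$\langle N,KN\rangle\ge\frac{k_0c^2|\boldsymbol u|^2}{L(2+16\Lambda)^2}.$$
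Conclude with $|\boldsymbol u|\ge|\boldsymbol\delta|/(L+\lambda)$ and Grönwall's lemma. ∎

**Proof of Proposition 1.** (a) If $K$ is a multiple of the identity, the quotient in (2) is never positive. Otherwise some scalar function $Y$ with $|Y|\le1$ is not an eigenvector. Then $Y$ and $KY$ are linearly independent, so some $e$ has $\langle Y,e\rangle>0>\langle KY,e\rangle$. Its quotient is positive.

(b) Substitute $f=K^{1/2}e$, $a=K^{-1/2}Y$ and $b=K^{1/2}Y$. The quotient becomes $-\langle a,f\rangle\langle b,f\rangle/\|f\|^2$. Its supremum over $f$ is $\frac12(\|a\|\|b\|-\langle a,b\rangle)$, which gives the formula. The upper bound follows from Kantorovich's inequality [10],
$$\langle Y,KY\rangle\langle Y,K^{-1}Y\rangle\le\frac{(\kappa+1)^2}{4\kappa}\|Y\|^4.$$
On $M$ uniform points, an orthonormal eigenbasis satisfies $\sum_iv_i(z)^2=M$. Taking $Y=(v_{\max},v_{\min})/\sqrt M$, built from the two extreme eigenvectors, gives the lower bound.

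(c) For $h\ge0$ let $F(h)=\sqrt{\mathbb E[kh]\,\mathbb E[h/k]}-\mathbb Eh$. By Cauchy–Schwarz, $F$ is nonnegative and superadditive. So $F(|Y|^2)\le F(1)$, with equality at $Y=1$. Now apply (b).

(d) A sequence $Y_i$ of independent symmetric signs tends weakly to zero, so $\langle Y_i,KY_i\rangle\to0$ while $\|Y_i\|=1$. Lemma 1 rules out $\Lambda<\infty$. Its proof shows that the supremum is already infinite for $n=2$. ∎

## B Construction of Periodic Orbits

Both constructions start from a test pair. Since $\lambda<L\Lambda(K)$ and bounded functions are dense in $L^2$, there are bounded $e,Y:\mathcal Z\to\mathbb R^n$ with
$$\sup|Y|<\sqrt L,\qquad\Delta:=-\langle Y,e\rangle\langle Y,Ke\rangle-\lambda\langle e,Ke\rangle>0.\tag{5}$$
In particular $\langle Y,e\rangle\ne0$ and $\langle e,Ke\rangle>0$. We design the features near the intended orbit and complete them with the next lemma.

**Lemma 2 (Completion to regular features).** Write $x=(x',v)$ with $v\in\mathbb R^2$. Let $\Phi^0(x)=\Phi^b(x')+\sigma v\in\mathbb R^2$ with $\sigma>0$, where $\Phi^b$ is smooth and bounded together with its first two derivatives. Assume $\mathrm{Lip}(\Phi^0)<\sqrt L$. Let $\Psi$ be smooth near a compact set $C$, and suppose that $(\Phi^0,\Psi)$ has rank 3 on $C$.

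Then there is a smooth $\tilde\Psi(x,\tau)$, $\tau\in\mathbb R$, that equals $\Psi(x)-\tau^2/2$ near $C\times\{0\}$ and makes $(\Phi^0,\varepsilon\tilde\Psi)$ $L$-regular and onto $\mathbb R^3$ for all small $\varepsilon>0$.

*Proof.* Cut off $\Psi$ to have compact support, without changing it near $C$. Let $\chi$ be a smooth function equal to 1 near $C$, compactly supported in the open set where the rank is 3. Let $\rho$ be smooth and compactly supported, equal to $\tau+\tau^2/2$ near 0, with $\sup|\rho|$ small. Put
$$\tilde\Psi=\Psi(x)+\tau-\chi(x)\rho(\tau).$$

For $x\in\operatorname{supp}\chi$, the $x$-derivative of $(\Phi^0,\tilde\Psi)$ is uniformly close to that of $(\Phi^0,\Psi)$. Elsewhere the derivative in $(v,\tau)$ is triangular, with diagonal $(\sigma,\sigma,1)$ and bounded entries. In both cases the smallest singular value is bounded below. The first two derivatives of $\tilde\Psi$ are bounded, so the upper bound $L$ holds for small $\varepsilon$.

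To reach a given value in $\mathbb R^3$, take $x'$ large, then choose $v$, then $\tau$. ∎

For any $r<r'$ there is a smooth radial 1-Lipschitz map with bounded second derivatives that is the identity on the ball of radius $r$ and takes values in the ball of radius $r'$. We call such a map a *truncation*.

**Proof of Theorem 2.**

*Step 1: parameters.* Replace $e$ by $(e,\eta e_0,\eta)$ and $Y$ by $(Y,0,0)$. For small $\eta>0$, (5) still holds. The function $H=Ke$ is bounded, with $H_{n+1}\ge\eta$, and $e_{n+2}=\eta$.

Multiplying $Y$ by a factor in $(0,1]$, we can make $\Delta>0$ as small as we like. Define
$$a=\frac{\langle e,H\rangle}{\langle Y,e\rangle},\qquad\omega=a\sqrt{\frac{\Delta}{\|e\|^2\langle e,H\rangle}},\qquad B=Y-i\frac\omega a\,e.$$
For small $\Delta$ we have $\sup|B|<\sqrt L$. With the complex bilinear dot product,
$$i\omega\,\mathbb E[B\cdot e]+\lambda a+\mathbb E[B\cdot H]=0.\tag{6}$$
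Indeed, the imaginary part is $\omega(\langle Y,e\rangle-\langle e,H\rangle/a)=0$. The real part is
$$\frac{\omega^2\|e\|^2}{a}+\lambda a+\langle Y,H\rangle=\frac{\Delta+\lambda\langle e,H\rangle}{\langle Y,e\rangle}+\langle Y,H\rangle=0.$$

*Step 2: features.* Use coordinates $x=(y,s,v)\in\mathbb C^{n+2}\times\mathbb C^{n+2}\times\mathbb C$. The intended orbit is
$$G_t(z)=\big(e^{i\omega t}H(z),\ RB(z),\ 0\big),$$
with $R$ large. The coordinate $s$ is a fixed label that tells the features the value of $B(z)$. After discarding a null set of $z$, let $C$ be the closure of $\{G_t(z)\}$. It is compact.

Define a complex feature, that is, two real features, by
$$U=\Theta_1(s/R)\cdot\Theta_2(y)+\sigma v.$$
Here $\Theta_1,\Theta_2$ are truncations that act as the identity near the values taken on $C$, and $\sup|\Theta_1|<\sqrt L$. For large $R$ and small $\sigma>0$, we have $\mathrm{Lip}(U)<\sqrt L$.

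Near $C$, put $e^{i\vartheta}=y_{n+1}/|y_{n+1}|$ and
$$\Psi=-a\operatorname{Re}\Big(e^{-i\vartheta}\big(\operatorname{Re}(s/R)\cdot y+\sigma v\big)\Big).$$
The rotation $(y,v)\mapsto e^{i\phi}(y,v)$ multiplies $U$ by $e^{i\phi}$ and leaves $\Psi$ unchanged.

*Step 3: the velocity.* Let $u_t=a\operatorname{Re}(e^{-i\omega t}U)+\Psi$. We compute $\nabla u_0$ at $G_0(z)$, writing real gradients as complex vectors.

- The derivative of $\Psi$ through $\vartheta$ vanishes, because $Y\cdot H$ is real.
- The $y$-gradient is therefore $a\bar B-aY=i\omega e$.
- The $v$-gradient is $a\sigma-a\sigma=0$.
- The $s$-gradients of the two terms cancel, because $H$ is real.

By rotation,
$$N_t=\nabla u_t\circ G_t=(i\omega e^{i\omega t}e,\,0,\,0),\qquad\text{so}\qquad KN_t=\partial_tG_t.$$

The same computation holds at every point of $C$. There $\nabla u_t$ is nonzero, since $e_{n+2}=\eta$, and it has no $v$-component. The $v$-components of $\nabla\operatorname{Re}U$ and $\nabla\operatorname{Im}U$ are independent. So $(U,\Psi)$ has rank 3 on $C$, and Lemma 2 gives a regular $\Phi=(U,\varepsilon\tilde\Psi)$. We extend the orbit by $\tau=0$, where the $\tau$-derivative of $\tilde\Psi$ vanishes.

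*Step 4: $u_t$ is the critic.* Its coefficient vector is $\boldsymbol u_t=(ae^{i\omega t},1/\varepsilon)\in\mathbb C\times\mathbb R$. Take a target with $\boldsymbol\mu(\nu_p)=(0,\mu_3)$. The first two components of (3) are then (6) multiplied by $e^{i\omega t}$. The third reads
$$\varepsilon\,\mathbb E[\nabla\Psi(G_t)\cdot N_t]+\lambda/\varepsilon+\varepsilon\,\mathbb E\Psi(G_t)=\mu_3.$$
The left side is independent of $t$ by rotation invariance, and we use it to define $\mu_3$. Since $\Phi$ is onto, a point mass has this embedding.

Thus $G_t$ solves (1). It is periodic and nonconstant. The norm $|\boldsymbol\delta|$ is constant by rotation, and it is positive because $\boldsymbol u_t\ne0$. ∎

The dimension is $d=4n+11$. If $\Gamma$ is Lipschitz on a compact metric space, then $e,Y,e_0$ can be taken Lipschitz by density, and $G_0$ is then Lipschitz.

## C Construction of Attracting Cycles

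We prescribe a closed curve of configurations and make it an orbit of a limiting system. One arc of the curve contracts in all transverse directions, and we let the orbit spend a very long time there.

We use two standard facts [13]. A periodic orbit whose nontrivial Floquet multipliers lie in the open unit disc is attracting. Such an orbit persists, with the same property, under $C^1$-small perturbations of the vector field.

**Proof of Theorem 3.** Write $\mathcal Z=\{1,\dots,M\}$, with all weights $\pi_z$ positive, and take $e,Y$ from (5).

*Step 1: curves and features.* Let $\vartheta\in\mathbb R/\mathbb Z$, and let $I$ be a short closed arc around 0. Primes denote $d/d\vartheta$. Choose the following smooth periodic data.

- A regular simple plane curve $\mathbf c$ with $\mathbf c(\vartheta)=(\vartheta,0)$ near $I$.
- A nonconstant function $g$ that vanishes near $I$.
- Functions $\alpha,\tilde\alpha$ with $\alpha'=1$ near $I$, $\alpha'\tilde\alpha'\equiv0$ and $\oint\alpha\tilde\alpha'=1$. To obtain them, let $\alpha$ rise from 0 to 1, then let $\tilde\alpha$ rise, then let $\alpha$ fall, and then let $\tilde\alpha$ fall.

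In coordinates $(y,w,\tilde w,s,v)\in\mathbb R^n\times\mathbb R^2\times\mathbb R^2\times\mathbb R\times\mathbb R^2$, particle $z$ will follow
$$x_z(\vartheta)=\big(g\,(Ke)_z,\ \eta\mathbf c,\ \eta(K1)_z\mathbf c,\ Rz,\ 0\big).$$
These curves are embedded and disjoint. With $j=K^{-1}1$, set
$$E_z:=(K^{-1}x')_z=(g'e_z,\ \eta j_z\mathbf c',\ \eta\mathbf c',\ 0,\ 0).$$
Let $\vartheta(w)$ be the parameter of the point of $\eta\mathbf c$ nearest to $w$. It is smooth near that curve and equals $w_1/\eta$ near the straight arc.

Put $\gamma_z=-1$ for $z\ge2$, and choose $\gamma_1$ so that $\mathbb E\gamma=1$. Let $\zeta$ satisfy $\mathbb E\zeta=0$ and $|\zeta|\le1$; it is fixed in Step 3. Near the curve $x_z$, define
$$\Phi^0=\Big(Y_z\cdot y,\ \ \tilde\eta\,(\gamma_z\alpha+\zeta_z\tilde\alpha)(\vartheta(w))\Big).$$
Extend $\Phi^0$ by a truncation in $y$, a cutoff in $w$, and disjoint cutoffs in $s/R$. The extension does not depend on $\tilde w$ or $v$, and it is bounded together with its first two derivatives. Its Lipschitz constant is at most $\sup|Y|+O(1/R)+O_\eta(\tilde\eta)$. This is below $\sqrt L$ for large $R$ and small $\tilde\eta$.

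*Step 2: the limiting system.* For a potential $\Psi$, consider $\dot G=KN$ with
$$N=\nabla\Psi(G)+J^0a,\qquad\lambda a+\mathbb E[J^{0\top}N]=-\mathbb E\Phi^0(G),\qquad J^0=J\Phi^0(G).\tag{7}$$
Eliminating $a$ gives
$$\dot G=-K(\lambda+T)^{-1}\nabla V,\qquad V=\tfrac12|\mathbb E\Phi^0(G)|^2-\lambda\,\mathbb E\Psi(G),\tag{8}$$
where $T\xi=J^0\,\mathbb E[J^{0\top}\xi]$ and the gradient is taken in $L^2(\pi)$.

We want $x(\vartheta)$ to solve (7) with a speed $\dot\vartheta=\omega(\vartheta)$, that is, with $N=\omega E$. Write $f_z(\vartheta)=\Phi^0(x_z(\vartheta))$. It suffices to have $\nabla\Psi(x_z(\vartheta))=F_z(\vartheta)$, where
$$F_z=\omega E_z+\lambda^{-1}J^0_z\big(\mathbb Ef+\omega\,\mathbb E[J^{0\top}E]\big).$$
Suppose that
$$\oint F_z\cdot x_z'\,d\vartheta=0\quad\text{for every }z.\tag{9}$$
Then the following function is well defined near $x_z$ and has the required gradient on the curve:
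$$\Psi(x)=\int_0^{\vartheta}F_z\cdot x_z'+F_z(\vartheta)\cdot(x-x_z(\vartheta))-\tfrac12|x-x_z(\vartheta)|^2,\qquad\vartheta=\vartheta(w).\tag{10}$$

*Step 3: solving (9).* We have $\mathbb Ef=(g\langle Y,Ke\rangle,\tilde\eta\alpha)$, and hence $\oint f_z'\cdot\mathbb Ef=\tilde\eta^2\zeta_z$. The second component of $J_z^{0\top}E_z$ is $j_z$ times the second component of $f_z'$. Using $\alpha'\tilde\alpha'=0$, we get
$$\lambda\oint F_z\cdot x_z'=\oint\omega\,Q_z+\tilde\eta^2\zeta_z\Big(1+\mathbb E[j\zeta]\oint\omega\,\tilde\alpha'^2\Big),\tag{11}$$
where
$$Q_z=\lambda E_z\cdot x_z'+g'^2\,(Y_z\cdot(Ke)_z)\langle Y,e\rangle+\tilde\eta^2\gamma_z\mathbb E[j\gamma]\,\alpha'^2$$
does not depend on $\zeta$. Its average over $z$ is
$$\bar Q=-\Delta\,g'^2+\lambda\eta^2\big(\langle1,K^{-1}1\rangle+\langle1,K1\rangle\big)|\mathbf c'|^2+\tilde\eta^2\,\mathbb E[j\gamma]\,\alpha'^2.$$
Choose $\eta$ small and then $\tilde\eta$ small. Then $\bar Q>0$ on $I$, and $\bar Q<0$ somewhere because $\Delta>0$. This is the only place where the threshold is used.

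Since $\bar Q$ takes both signs, there are smooth functions $\rho_1>0$ and $\rho_0\ge0$, with $\rho_0$ vanishing exactly at $\vartheta=0$, such that $\oint\rho_0\bar Q=\oint\rho_1\bar Q=0$. Set
$$\omega=\omega_0(\rho_0+\nu\rho_1),\qquad 0<\nu\le1.$$
The vector $r_z=\oint\omega Q_z$ has mean zero and size $O(\omega_0)$. With $\zeta=-b\,r/\tilde\eta^2$, expression (11) vanishes for all $z$ provided that
$$b\Big(1-b\,\tilde\eta^{-2}\,\mathbb E[jr]\oint\omega\tilde\alpha'^2\Big)=1.$$
For small $\omega_0$ this equation has a root $b$ near 1. So (9) holds with $\zeta=O(\omega_0)$, uniformly in $\nu$, and the curve is a periodic orbit of (7).

*Step 4: attraction.* First take $\omega_0=0$ and $\zeta=0$. Near the arc $x(I)$, the map $\Phi^0$ is affine, $T$ is constant and $V$ is quadratic. The tangent vector $x'$ is constant there and has no $y$-component.

For a displacement $\xi$, let $\beta_z$ be the $w_1$-component of $\xi_z$ divided by $\eta$. By (10), the Hessian $\mathcal H$ of $V$ is
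$$\langle\xi,\mathcal H\xi\rangle=\langle Y,\xi_y\rangle^2+\tilde\eta^2\Big((\mathbb E[\gamma\beta])^2-\mathbb E[\gamma\beta^2]\Big)+\lambda\|\xi-\beta x'\|^2.$$
The bracket does not change when a constant is added to $\beta$, because $\mathbb E\gamma=1$. When $\beta_1=0$ it equals $(\mathbb E[\gamma\beta])^2+\sum_{z\ge2}\pi_z\beta_z^2$. Hence $\mathcal H\succeq0$, and its kernel is exactly $\mathbb Rx'$.

Both $\mathcal H$ and $T$ split into the $y$-block and the remaining block.

- On the $y$-block, $\mathcal H=\lambda+T$, so the linearization of (8) is $-K$.
- On the remaining block, $T=O_\eta(\tilde\eta^2)$. We take $\tilde\eta$ small enough that $A=K(\lambda+T)^{-1}$ has a positive definite symmetric part. Along the linearized flow, $\frac d{dt}\langle\xi,\mathcal H\xi\rangle=-2\langle\mathcal H\xi,A\mathcal H\xi\rangle$, which is negative unless $\xi\in\mathbb Rx'$.

So the linearization induces on the quotient by $\mathbb Rx'$ a constant matrix whose eigenvalues have negative real parts.

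Now let $\omega_0>0$ be small. Along $x(I)$, the Jacobian of the vector field changes by $O(\omega_0)$, uniformly in $\nu$. It maps $x'$ to $\omega'x'$, since the vector field on the curve is $\omega x'$. The variational equation therefore descends to the quotient. There it contracts by a factor $C_1e^{-c_1t_\nu}$, where
$$t_\nu=\int_I\frac{d\vartheta}{\omega}$$
is the time spent on the arc and $C_1,c_1>0$ do not depend on $\nu$. Fix such an $\omega_0$.

Outside $I$, the travel time and the Jacobian are bounded uniformly in $\nu$. As $\nu\to0$ we have $t_\nu\to\infty$, because $\rho_0$ is smooth and vanishes at 0. So the monodromy, taken modulo the tangent direction, tends to zero. Fix $\nu>0$ for which all nontrivial Floquet multipliers lie in the open unit disc.

*Step 5: return to Sobolev training.* On the orbit, $\nabla_{\tilde w}\Psi=\omega\eta\mathbf c'\ne0$, while $\Phi^0$ does not depend on $\tilde w$. Replace $\Phi^0$ by $\Phi^0+\sigma v$ with $\sigma>0$ small. The attracting orbit of (7) persists, and $(\Phi^0,\Psi)$ has rank 3 at all points visited by its particles.

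Apply Lemma 2 to this compact set. In (7), the new coordinate decouples near $\tau=0$ and satisfies $\dot\tau=-K\tau$. The orbit therefore remains hyperbolic and attracting.

Let $\Phi=(\Phi^0,\varepsilon\tilde\Psi)$, and let $\nu_p$ be a point mass with $\boldsymbol\mu(\nu_p)=(0,0,\lambda/\varepsilon)$. Writing $\boldsymbol u=(a,a_3/\varepsilon)$, the critic equation (3) becomes
$$N=J^0a+a_3\nabla\tilde\Psi(G),\qquad\lambda a+\mathbb E[J^{0\top}N]=-\mathbb E\Phi^0(G),$$
$$\lambda a_3+\varepsilon^2\,\mathbb E[\nabla\tilde\Psi(G)\cdot N]=\lambda-\varepsilon^2\,\mathbb E\tilde\Psi(G).$$
At $\varepsilon=0$ this linear system in $(a,a_3)$ is nonsingular and reduces to (7). Near the orbit, the vector field of (1) therefore converges in $C^1$ to that of (7) as $\varepsilon\to0$.

For small $\varepsilon$, the map $\Phi$ is $L$-regular and (1) has a hyperbolic attracting periodic orbit. On it, the third component of $\boldsymbol\delta$ equals $\lambda/\varepsilon-O(\varepsilon)$, so the MMD is bounded away from zero. ∎
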